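# Echoed Energy Differences: The Optimal Decay Exponent of $H$-Hop Noncoherent Averaging in Large Equal-Gain Rayleigh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Noncoherent over-the-air aggregation avoids instantaneous channel-state information (CSI) at the price of fading self-noise. With $N$ resource elements per scalar, the resource-element energy difference (REED) estimator of Chen and Bozorgasl has worst-case mean-squared error (MSE) at least $2/N$ for inputs in $[-1,1]$. Neither more power nor more clients lowers this value.

This paper determines how far the $1/N$ law can be improved when the $K$ clients overhear one another. We assume single-antenna half-duplex nodes, a noiseless downlink, equal average gains, and Rayleigh fading that is independent across links and resource elements. In *echoed REED*, listening clients retransmit the difference between their own estimate and the server's. For a fixed signal-to-noise ratio (SNR) and a fixed number $H$ of hops, the result is unbiased and has MSE $O(N^{-H}+1/(KN))$. Our main theorem is a converse for all $H$-hop protocols for a scalar average, including nonlinear and biased ones. It shows that the minimax MSE is $N^{-H+o(1)}$ when $K=N^{a+o(1)}$ with $a>H$.

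In this model, MSE $1/K$ costs $K^{1/H+o(1)}$ resource elements with $H$ hops, and $\Theta(\log K)$ when the number of hops is free. REED needs at least $2K$. As an application, Federated Averaging (FedAvg) with smooth objectives and bounded gradients attains $O(1/\sqrt{KT})$ stationarity after $T\gtrsim K^3$ rounds, using $O(\log K)$ resource elements per coordinate and round.

## I. Introduction

Over-the-air federated learning (OTA-FL) uses the multiple-access channel to add client updates. Coherent designs must align the clients' channels before the waveforms add correctly. Noncoherent designs encode values in transmit energies and need only average channel gains [2].

REED [1] places the positive and negative parts of each value on paired resource elements and subtracts the received energies. Its exact variance contains a self-noise term that does not depend on power. The remedies offered in [1] are repetition over $M$ independently faded chips, which divides this term by $M$, and additional receive antennas. Later work improves the energy mapping [3], replaces energies by occupancy counts [4], or combines energy detection with error feedback across training rounds [5]. The error laws in [3] and [4] still decay at best inversely with the number of resource elements. The lower bound in [4] covers nonadaptive Bernoulli occupancy designs.

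A large network has a further source of diversity. Every silent client can observe the same superposition through its own fading. These clients have no backhaul, however, and forwarding their estimates by REED incurs the original self-noise again.

This paper shows how to use this diversity and proves how quickly any protocol can use it. A *hop* is a block of transmissions after which nodes may react to what they heard. Under independent Rayleigh fading and a noiseless downlink, we obtain three results.

- **A cooperative estimator.** With equal average gains, each hop of echoed REED reduces the self-noise by a factor of order $M$, down to order $1/(KM)$. Geometric decay to $1/K$ persists when the gains differ by a bounded ratio.
- **A matching converse.** With equal average gains and scalar inputs, every $H$-hop protocol has MSE at least $N^{-H}$ up to logarithmic factors, provided $K$ exceeds $N^H$ by such factors. Separate bounds show that geometric decay must stop near $1/K$, whatever the number of hops.
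- **A learning guarantee.** Under the assumptions of [1], logarithmically many resource elements per coordinate give FedAvg a linear speedup in $K$ over long horizons.

Section II presents the model and the estimator. Section III states the lower bounds, Section IV treats FedAvg, and Section V lists what remains open. The appendices contain the proofs.

## II. Signed Scalar Averaging with Overhearing Clients

Let $K$ be even. Client $k$ holds $u_k\in[-1,1]$, and the server, indexed by $0$, wants $s=K^{-1}\sum_k u_k$. On resource element $n$, a node $i$ that is not transmitting receives
$$
y_{i,n}=\sum_{k}h_{ik,n}a_{k,n}+z_{i,n}.
$$
All $h_{ik,n}$ and $z_{i,n}$ are independent $\mathcal{CN}(0,1)$ variables, unknown to every node. For $i=0$, this is the channel of [1] after average-power calibration.

Put $p_{k,n}=|a_{k,n}|^2$. Given the symbols, the energies $Y_{i,n}=|y_{i,n}|^2$ are independent exponential variables with mean
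$$
S_n=1+\sum_k p_{k,n}. \tag{1}
$$
The received phases are uniform and independent of these energies, so we treat them as private randomness.

An **$H$-hop protocol** divides $N$ resource elements into consecutive blocks of fixed lengths $N_1,\dots,N_H\ge1$. In each hop, a client's symbols may be any measurable function of:

- its input and its own observations from earlier hops;
- shared and private randomness;
- the server's observations from earlier hops, delivered by a noiseless downlink that is not counted in $N$.

After hop $H$, the server outputs $\hat s$. For every input, we require
$$
\frac1N\sum_{n,k}\mathbb E\,p_{k,n}\le\rho, \tag{2}
$$
so $\rho>0$ bounds the average total receive SNR. This constraint holds in expectation, whereas the one in [1] holds surely. Define
$$
\mathcal E_H(N,K)=\inf_{\text{protocols}}\ \sup_{u\in[-1,1]^K}\mathbb E(\hat s-s)^2 .
$$
Chip-diverse REED is a one-hop protocol with $N=2M$. When every $u_k=1$, its variance is at least $1/M$ [1, Prop. 2].

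The closest schemes with listening clients are noncoherent decentralized learning and consensus [6]–[8], which analyze particular iterations. Our construction adds two known ideas to REED. One is the retransmission of a shrinking residual at growing gain, due to Schalkwijk and Kailath [9]. The other is that an iteration preserving the average in expectation can drift very little in a large network [10]. To our knowledge, the resulting hop–accuracy law and its converse are new.

### A. Echoed Paired-Energy Estimator

Fix a number $M$ of chip pairs, and set
$$
R=\frac K2,\qquad \gamma=1+\frac2\rho+\frac2{\rho^2},\qquad \lambda=\frac{2\gamma}{M},\qquad \eta_t=\rho\,\lambda^{-(t-1)/2}.
$$
Split the clients into two halves. A *chain* starts from one half $\mathcal G_1$ with values $x_k^1=u_k$. Let $\mathcal G_{t+1}$ be the complement of $\mathcal G_t$.

In hop $t$, each $k\in\mathcal G_t$ sends the energies $\eta_t[x_k^t]_+/R$ and $\eta_t[x_k^t]_-/R$ on each of $M$ pairs, where $[x]_\pm=\max\{\pm x,0\}$. Each $i\in\mathcal G_{t+1}\cup\{0\}$ forms the REED estimate
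$$
r_i^t=\frac1{\eta_tM}\sum_{m=1}^M\bigl(Y_{i,m,+}-Y_{i,m,-}\bigr).
$$
If $t<H$, the server broadcasts $r_0^t$, and each listener keeps the residual
$$
x_i^{t+1}=r_i^t-r_0^t. \tag{3}
$$
The output of the chain is $\sum_{t=1}^H r_0^t$.

Echoed REED runs one chain from each half on disjoint resource elements and averages the two outputs. It uses $N=4MH$ resource elements and broadcasts $2(H-1)$ real numbers.

### B. Mean and Variance

**Proposition 1 (Moments of echoed REED).** *If $M\ge4\gamma$, echoed REED satisfies (2), $\mathbb E\hat s=s$, and*
$$
\operatorname{Var}(\hat s)\le\frac{\lambda^H}{4}+\frac{\lambda}{K}. \tag{4}
$$
*In particular, $\mathcal E_H(N,K)=O\bigl(N^{-H}+1/(KN)\bigr)$ for fixed $H$ and $\rho$.*

See Appendix A. The server's error in one hop enters the residuals with the opposite sign, so the next hop cancels it. What survives is the listeners' average error, which gives the second term of (4), and the server's error on the last residual, which gives the first.

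*Remark 1 (Size of the gain).* Take $K=1000$, $\rho=10$, $M=10$, and $H=5$. Then (4) is below $5\times10^{-4}$ with $N=200$. REED needs at least $4000$ resource elements for this worst-case variance at any SNR. The gain concerns large networks, and we claim none for the ten-client experiments of [1].

### C. Unequal Average Gains

In this subsection only, let $h_{ik,n}\sim\mathcal{CN}(0,\mu_{ik}^2)$, with $\mu_{ik}^2\in[\theta,1]$ on links to the server and links between the halves. Client $k$ knows $\theta>0$, its gain $\mu_{0k}^2$, and its mean gain $D_k=R^{-1}\sum_i\mu_{ik}^2$ to the other half.

Each value is now sent twice. Its energies are divided by $\mu_{0k}^2$ for the server and by $D_k$ for the listeners. Use $\eta_t=\rho(1-\theta/2)^{-(t-1)}$, replace (3) by $x_i^{t+1}=r_i^t-\theta r_0^t$, and let the chain output $\theta\sum_{t<H}r_0^t+r_0^H$.

**Proposition 2 (Bounded gain ratio).** *If $M\ge8\gamma/\theta^4$, this protocol is unbiased and has variance at most $e^{-\theta(H-1)}+1/K$. It uses $8MH$ resource elements and expected total transmit energy at most $\rho/\theta$ per pair.*

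Appendix A also proves this statement.

## III. Limits of Cooperative Aggregation

We return to equal average gains. All logarithms are natural unless marked otherwise.

### A. A Prescribed Number of Hops

**Theorem 1 (Hop–accuracy converse).** *There is an absolute constant $C$ with the following property. Let*
$$
\Lambda=\log\bigl(KN(2+\rho)\bigr),\qquad q=\Bigl(\frac{CN\Lambda^5}{H}\Bigr)^{H}.
$$
*If $K\ge4q$, then $\mathcal E_H(N,K)\ge1/(80q)$.*

Appendix B contains the proof. The difficulty is that each observation can depend on every client, and clients can react to rare events and remember their histories. Pooling all observations at the server would erase the dependence on $H$.

We instead reproduce the server's output with an algorithm that reads about $q$ inputs. Hops are removed from last to first, and removing hop $t$ multiplies the number of clients read by $O(N_t\Lambda^5)$. The outline follows round elimination [11] and the reduction of noisy broadcast protocols to decision trees [12]. The work lies in simulating superposed energies of unknown mean.

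**Corollary 1 (Optimal decay exponent).** *Fix $H$ and $\rho$.*

1. *If $N\to\infty$ and $K=N^{a+o(1)}$ for a fixed $a>H$, then*
$$
\Omega\bigl(N^{-H}(\log N)^{-5H}\bigr)\le\mathcal E_H(N,K)\le O(N^{-H}).
$$
2. *As $K\to\infty$, the least $N$ with $\mathcal E_H(N,K)\le1/K$ is $K^{1/H+o(1)}$.*

Both parts combine Proposition 1 with Theorem 1. For the second, $N\le K^{1/H-c}$ with a fixed $c>0$ gives $q=o(K)$.

*Remark 2 (Listening is essential).* Suppose clients use the downlink but never listen to one another. The same proof then gives MSE $\Omega(1/(N\Lambda))$ for $K\ge CN\Lambda$, with any number of hops. In this range, feedback alone cannot improve the $1/N$ law by more than a logarithmic factor.

### B. An Unrestricted Number of Hops

**Proposition 3 (Bounds independent of $H$).** *For every $H$,*
$$
\mathcal E_H(N,K)\ge\frac{2}{\pi e}(1+\rho)^{-2N}. \tag{5}
$$
*If $N\le\sqrt K/12$, then at every SNR*
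$$
\mathcal E_H(N,K)\ge\frac1{2304\,KN^2}. \tag{6}
$$

See Appendix C. By (6), no protocol can continue the geometric decay far below $1/K$. Above that level, echoed REED is order-optimal.

**Corollary 2 (Logarithmic cost).** *Fix $\rho$ and let $1/K\le\epsilon\le1/10$. When $H$ may be chosen freely, the least $N$ that attains MSE $\epsilon$ is $\Theta(\log(1/\epsilon))$.*

The lower bound is (5). For the upper bound, take $M=\lceil4\gamma\rceil$ and $H=\lceil\log_2(1/\epsilon)\rceil$ in (4).

## IV. FedAvg with Echoed REED

### A. Assumptions

We use the setting of [1]. The objective $F=K^{-1}\sum_kf_k$ on $\mathbb R^d$ is bounded below by $F_\star$, and each $f_k$ is $L$-smooth. Stochastic gradients are unbiased, have norm at most $G$ and variance at most $\sigma_g^2$, and have conditionally uncorrelated noise across clients. Each client takes $Q$ local steps of size $\beta$ per round, so its increment has norm at most $\beta QG$.

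### B. Vector Aggregation Error

**Lemma 1 (Coordinate-wise echoing).** *Let $u_k\in\mathbb R^d$ satisfy $\|u_k\|\le\sigma$, and let $M\ge4\gamma$. Apply echoed REED to each coordinate, with gains $\eta_t=\rho\sqrt d\,\lambda^{-(t-1)/2}/\sigma$. Then (2) holds on average over all resource elements, the estimate is unbiased, and its expected squared error is at most $\sigma^2(\lambda^H/4+\lambda/K)$.*

This is proved together with Proposition 1 in Appendix A.

### C. Nonconvex Convergence

Put $\Delta=F(w^0)-F_\star$. For $\beta\le1/(8LQ)$, Theorem 1 of [1] gives
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le\frac{4\Delta}{\beta QT}+2(L\beta Q)^2G^2+8(L\beta Q)^3G^2+\frac{4L\beta Q\sigma_g^2}{K}+\frac{2L\sigma_{\rm air}^2}{\beta Q}.
$$
Its proof uses only two properties of the aggregation error: zero mean given the past and the increments, and second moment at most $\sigma_{\rm air}^2$.

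With $M=\lceil4\gamma\rceil$ and $H=\lceil\log_2K\rceil$, Lemma 1 permits $\sigma_{\rm air}^2=(\beta QG)^2/K$. Substitution gives the following result.

**Corollary 3 (Linear speedup).** *With these $M$ and $H$, let $T\ge64K$ and $\beta=\sqrt{K/T}/(LQ)$. Then*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le\frac{4L\Delta+4\sigma_g^2+2G^2}{\sqrt{KT}}+\frac{3KG^2}{T}.
$$

The bound is $O(1/\sqrt{KT})$ for $T\ge K^3$. At fixed SNR, each round uses $O(\log K)$ resource elements and $O(\log K)$ downlink scalars per coordinate. REED requires at least $K$ chip pairs to guarantee the same $\sigma_{\rm air}^2$.

## V. Conclusion

The $1/N$ self-noise law of REED is the one-hop case of a general law. In sufficiently large polynomial-size networks with independent equal-gain Rayleigh fading and a noiseless downlink, the optimal decay exponent for a scalar average equals the number of hops. Repeating REED on residuals attains it.

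Several questions remain open. Theorem 1 loses logarithmic factors, and below $1/K$ there is a gap between the $1/(KN)$ term of Proposition 1 and the bound (6). The converse does not cover joint coding across coordinates, general link gains, or fading that is correlated across resource elements.

## Appendix A: Proofs for Echoed REED

Suppose $M$ pairs carry total signal energies $\eta S_+$ and $\eta S_-$. An exponential variable has variance equal to its squared mean. Hence, as in [1], the REED estimate has mean $S_+-S_-$ and variance
$$
\frac{(S_++1/\eta)^2+(S_-+1/\eta)^2}{M}\le\frac1M\Bigl(A^2+\frac{2A}\eta+\frac2{\eta^2}\Bigr),\qquad A=S_++S_-. \tag{7}
$$
Different receivers' estimates are conditionally independent.

### A. Proof of Proposition 1 and Lemma 1

Proposition 1 is the case $d=\sigma=1$. Consider one chain and put $\sigma_t=\sigma\lambda^{(t-1)/2}$, so that $\eta_t=\rho\sqrt d/\sigma_t$.

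We show by induction that $\mathbb E\|x_k^t\|^2\le\sigma_t^2$. This holds for $t=1$. Assume it for $t$, and let $A_t=R^{-1}\sum_k|x_k^t|$, with absolute values taken entrywise. Then $\mathbb E\|A_t\|^2\le\sigma_t^2$ and $\mathbb E\|A_t\|_1\le\sqrt d\,\sigma_t$. The expected energy per pair, averaged over coordinates, is $\eta_t\mathbb E\|A_t\|_1/d\le\rho$, which gives (2).

Given the past, every $r_i^t$ has mean $\bar x^t=R^{-1}\sum_kx_k^t$ and the same total variance $V_t$. By (7),
$$
\mathbb EV_t\le\gamma\sigma_t^2/M=\sigma^2\lambda^t/2 .
$$
Therefore $\mathbb E\|x_i^{t+1}\|^2=2\,\mathbb EV_t\le\sigma_{t+1}^2$, which completes the induction.

Let $\bar r^t$ be the average of the $R$ listeners' estimates. Averaging (3) gives $r_0^t=\bar r^t-\bar x^{t+1}$, so
$$
\sum_{t=1}^Hr_0^t-\bar x^1=\sum_{t<H}(\bar r^t-\bar x^t)+(r_0^H-\bar x^H). \tag{8}
$$
The terms on the right are martingale differences. The chain is therefore unbiased, with variance
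$$
\frac1R\sum_{t<H}\mathbb EV_t+\mathbb EV_H\le\sigma^2\Bigl(\frac{2\lambda}{K}+\frac{\lambda^H}2\Bigr),
$$
where we used $\lambda\le1/2$. Averaging two independent chains halves this bound. For general $N$, take $M=\lfloor N/(4H)\rfloor$ and leave the remaining elements idle. ∎

### B. Proof of Proposition 2

Put $w_{ik}=\mu_{ik}^2/D_k\in[\theta,1/\theta]$. For each $k$, these weights average to one over the listeners. Given the past, $r_i^t$ has mean $R^{-1}\sum_kw_{ik}x_k^t$, so both $\bar r^t$ and $r_0^t$ have mean $\bar x^t$.

Let $\sigma_t=(1-\theta/2)^{t-1}$ and suppose $\mathbb EA_t^2\le\sigma_t^2$, as holds for $t=1$. This gives the stated energy bound. By (7), every receiver's expected conditional variance is at most $\gamma\sigma_t^2/(M\theta^2)\le\theta^2\sigma_t^2/8$.

The conditional means of the new residuals have average absolute value at most
$$
R^{-2}\sum_{i,k}(w_{ik}-\theta)|x_k^t|=(1-\theta)A_t .
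$$
Each residual deviates from its conditional mean by at most $\theta\sigma_t/2$ in $L^2$. Minkowski's inequality now gives $\mathbb EA_{t+1}^2\le\sigma_{t+1}^2$.

Since $\theta r_0^t=\bar r^t-\bar x^{t+1}$, the error of the chain is again the right side of (8). Its mean is zero, and its variance is at most
$$
\frac{\theta^2}{8}\Bigl(\frac1R\sum_{t<H}\sigma_t^2+\sigma_H^2\Bigr)\le\frac1K+e^{-\theta(H-1)},
$$
because $\sum_t\sigma_t^2\le2/\theta$. ∎

## Appendix B: Proof of the Hop–Accuracy Converse

Here $C$ denotes absolute constants, and distances between laws are in total variation. Let $\ell\ge2$ be an integer, to be chosen at the end, and put
$$
\delta=e^{-\ell},\qquad b=5000\,\ell^4 .
$$

### A. Probing Algorithms

Let client $k$ have a hidden state $v_k$ in a Euclidean space. A *probe* is a pair $(k,B)$ with $B$ a Borel set. Its answer is "no" if $v_k\notin B$. Otherwise its answer is $v_k$, and client $k$ is *opened*.

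A *probing algorithm* makes probes adaptively and may use randomness. Its *cost* is the expected number of distinct clients opened, so negative answers are free. Its *length* is a bound on the number of probes that holds for every sequence of answers.

**Lemma 2 (Averaging requires openings).** *Let $q\ge1$ and $K\ge4q$. A probing algorithm with cost at most $q$ on every $u\in\{\pm1\}^K$ estimates $s$ with worst-case MSE at least $1/(40q)$.*

*Proof.* Divide the clients into $g=\lceil4q\rceil\le\min\{K,5q\}$ groups, each of size at least $K/(2g)$. Give all members of a group the same uniform sign, independently across groups.

Say that a probe *touches* its client's group if its set meets $\{\pm1\}$. The first probe to touch a group opens a new client with conditional probability at least $1/2$. Hence at most $2q$ groups are touched in expectation.

Given the algorithm's randomness and answers, the untouched signs remain independent and uniform. The Bayes risk is therefore at least $(g-2q)/(4g^2)\ge1/(8g)\ge1/(40q)$. ∎

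### B. Simulating One Energy Measurement

The next proof uses exponential clocks, a standard way to sample a sum [13]. The clocks produce $S$ divided by a gamma variable, whereas the channel produces $S$ times an exponential variable. A Bessel kernel converts one into the other.

**Lemma 3 (One measurement).** *Let $p_k$ be known measurable functions with values in $[0,p_{\max}]$, where $1+Kp_{\max}\le e^{2\ell}$. There is a probing algorithm of cost at most $C\ell$ and length at most $CK\ell$ whose output, for every $v$, is within $2\delta$ of the exponential law with mean $S=1+\sum_kp_k(v_k)$.*

*Proof.* Let $m=8\ell$, and let $\Gamma$ denote a gamma variable with shape $m$ and scale one.

*Step 1: generate $\Gamma/S$.* Draw independent unit-rate Poisson processes $\Xi_0,\dots,\Xi_K$. Client $k$ *rings* at the times $\Xi_k/p_k(v_k)$, and never if $p_k(v_k)=0$. The noise rings at the times $\Xi_0$. Together the rings form a Poisson process of rate $S$, whose $m$th point $\tau_*$ has the law of $\Gamma/S$.

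For $\tau=e^{-2\ell},2e^{-2\ell},4e^{-2\ell},\dots$, probe each unopened client with the set $\{v:\tau p_k(v)\ge\min\Xi_k\}$. This determines all rings up to time $\tau$. Stop once $\tau\ge\tau_*$, in which case $\tau_*$ is known. Otherwise, give up and output $1$ once $\tau\ge m/\delta$. By Markov's inequality, this happens with probability at most $\delta$.

There are $O(\ell)$ passes. The final $\tau$ is a bounded stopping time and is at most $\max\{e^{-2\ell},2\tau_*\}$. Every opened client has rung by then, so the cost is at most $S\,\mathbb E\tau\le1+2m$.

*Step 2: convert to an exponential.* For $w>0$, define
$$
f(w)=(m-1)!\sum_{j\ge0}\frac{(-w)^j}{j!\,(m+j)!}=(m-1)!\,w^{-m/2}J_m(2\sqrt w).
$$
The Bessel function satisfies $|J_m|\le1$ on the real line and $J_m>0$ on $(0,m]$ [14]. Thus $f$ is integrable, and
$$
\int[f]_-\le(m-1)!\int_{m^2/4}^\infty w^{-m/2}\,dw\le m!\,(2/m)^m\le e\sqrt m\,(2/e)^m\le\delta .
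$$
Since $\mathbb E\Gamma^{j+1}=(m+j)!/(m-1)!$, termwise integration gives
$$
\mathbb E[\Gamma f(y\Gamma)]=e^{-y},\qquad y>0.
$$
Integrating over $y$ shows that $\int f=1$.

Draw an independent $W$ with density proportional to $[f]_+$. This density is within $2\delta$ of $f$ in $L^1$. The linear map sending $f$ to $y\mapsto\mathbb E[\Gamma f(y\Gamma)]$ is an $L^1$ contraction, and it sends the density of $W$ to that of $W/\Gamma$. Hence $W/\Gamma$ is within $\delta$ of the unit exponential law. Output $W/\tau_*$. ∎

### C. A Dimension-Free Comparison

For $S\in(0,\infty)^n$, let $P_S$ be the product of the exponential laws with means $S_1,\dots,S_n$. Let $\Theta_1,\dots,\Theta_n$ be independent $\mathrm{Beta}(1,b-1)$ variables, and let $\phi_z$ be the law of $(z_j\Theta_j)_{j\le n}$.

If $Z$ is the sum of $b$ independent samples from $P_S$, the beta–gamma identity gives
$$
\mathbb E\,\phi_Z(A)=P_S(A)\quad\text{for every Borel set }A. \tag{9}
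$$
The next lemma compares two such estimates of an arbitrary event. The sample count $b$ is only polylogarithmic in the dimension, and this is what yields the exact exponent $H$.

**Lemma 4 (Two estimates of one event).** *Let $n\le e^\ell$, and let $Z,Z'$ be independent sums as above. For every Borel set $A$,*
$$
\mathbb P\bigl(\phi_Z(A)>e\max\{\phi_{Z'}(A),\delta\}\bigr)\le2\delta .
$$

*Proof.* Put $\psi(x)=\phi_{(e^{x_1},\dots,e^{x_n})}(A)$. The variable $\log\Theta_j$ has the continuously differentiable density $(b-1)e^y[1-e^y]_+^{b-2}$. Its score is
$$
\xi_j=1-(b-2)\frac{\Theta_j}{1-\Theta_j},
$$
which has mean zero. We have
$$
\mathbb E\Bigl(\frac{\Theta_j}{1-\Theta_j}\Bigr)^\ell=\frac{\ell!}{(b-2)(b-3)\cdots(b-1-\ell)},
$$
so $\|\xi_j\|_{L^\ell}\le3\ell$.

For a unit vector $c$, symmetrization and the Khintchine and Minkowski inequalities give $\|\sum_jc_j\xi_j\|_{L^\ell}\le2\sqrt\ell\cdot3\ell$. Differentiating the density and applying Hölder's inequality yields
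$$
\|\nabla\psi\|\le6\ell^{3/2}\psi^{1-1/\ell}.
$$
Thus $\psi^{1/\ell}$ is $6\sqrt\ell$-Lipschitz.

Write $Z_j=S_j\|\zeta_j\|^2/2$, where the $\zeta_j$ are independent standard Gaussian vectors in $\mathbb R^{2b}$, and do the same for $Z'$. Replace every $\|\zeta_j\|^2$ by $\max\{\|\zeta_j\|^2,b\}$. By the chi-square lower-tail bound, this changes $(Z,Z')$ with probability at most $2ne^{-b/8}\le\delta$.

After this replacement, $\log Z$ is a $2/\sqrt b$-Lipschitz function of the Gaussian vectors. Hence $\phi_Z(A)^{1/\ell}-\phi_{Z'}(A)^{1/\ell}$ has mean zero and Lipschitz constant at most $12\sqrt{2\ell/b}$. By Gaussian concentration [15, Thm. 5.6], it exceeds $1/(e\ell)$ with probability at most $\exp(-b/(576e^2\ell^3))\le\delta$.

Outside these two events,
$$
\phi_Z(A)^{1/\ell}\le(1+1/\ell)\max\{\phi_{Z'}(A)^{1/\ell},1/e\}.
$$
Raising both sides to the power $\ell$ proves the claim. ∎

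### D. Removing One Hop

**Lemma 5 (Hop elimination).** *Let $n\le e^\ell$, and let $\mathcal A$ be a probing algorithm of length $\nu$ for states $(v_k,Y_k)$ with $Y_k\in(0,\infty)^n$. There is a probing algorithm $\mathcal A'$ of length $\nu$ for the states $v_k$, which may sample from $P_S$ but does not know $S$, with the following properties.*

*Fix any $v$ and $S$. Let the $Y_k$ be independent with law $P_S$, and let $\bar q$ be the resulting mean cost of $\mathcal A$. Then:*

1. *the outputs of $\mathcal A$ and $\mathcal A'$ are within $2K\nu\delta$;*
2. *$\mathcal A'$ has cost at most $e\bar q+5K^2\nu\delta$;*
3. *$\mathcal A'$ draws $b$ samples initially and $b$ more for each client it opens.*

*Proof.* Call a positive answer to $\mathcal A$ a *hit*. We may assume that $\mathcal A$ never probes a client after a hit, and that its successive sets for any one client are disjoint.

*Step 1: the ideal experiment.* Let $Z_0,\dots,Z_K$ be independent sums of $b$ samples from $P_S$. By (9), we may generate $Y_k$ from $\phi_{Z_k}$. If $B$ is the $j$th set applied to client $k$, write
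$$
A_j=\{y:(v_k,y)\in B\},\qquad \alpha_j=\phi_{Z_k}(A_j),
$$
$$
\pi_j=e\max\{\phi_{Z_0}(A_j),\delta\},\qquad \Pi_j=\sum_{i\le j}\pi_i .
$$
Given $Z_0,\dots,Z_K$, the randomness of $\mathcal A$, and the earlier answers, this probe is a hit with probability
$$
\frac{\alpha_j}{1-\sum_{i<j}\alpha_i}. \tag{10}
$$
On a hit, $Y_k$ has law $\phi_{Z_k}(\cdot\mid A_j)$.

Call the probe *bad* if $\alpha_j>\pi_j$. Let $\mathcal A^{(k)}$ be $\mathcal A$ with every probe to $k$ answered "no" without being made. The sets that $\mathcal A^{(k)}$ would apply to $k$ are independent of $(Z_0,Z_k,Y_k)$. The sets that $\mathcal A$ applies to $k$ form an initial segment of them. By Lemma 4 and a union bound, a bad probe occurs with probability at most $2K\nu\delta$.

*Step 2: the simulator.* The algorithm $\mathcal A'$ draws $Z_0$ and independent uniform variables $U_k\in[0,1)$, and runs $\mathcal A$. It knows $\Pi_j$ as a function of the unknown state $v_k$. It answers the $j$th probe to client $k$ as follows.

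- If $k$ is unopened, it probes the set $\{v:U_k<\Pi_j(v)\}$. A negative answer is passed to $\mathcal A$. After a positive answer, it knows $v_k$, draws $Z_k$, and continues below.
- If $k$ is open and $\Pi_j\le1$, it declares a hit exactly when $U_k\in[\Pi_{j-1},\Pi_{j-1}+\alpha_j)$.
- If $k$ is open and $\Pi_j>1$, it declares a hit with probability (10), using a fresh coin.

On a hit, it draws $Y_k$ from $\phi_{Z_k}(\cdot\mid A_j)$ and returns $(v_k,Y_k)$. Conditional quantities with a zero denominator may be defined arbitrarily. Property 3 is immediate.

*Step 3: correctness.* Regard all $Z_k$ as drawn in advance. Suppose that no probe up to and including the current one is bad.

If $\Pi_j\le1$, the intervals $[\Pi_{i-1},\Pi_{i-1}+\alpha_i)$ for $i\le j$ are disjoint subsets of $[0,\Pi_j)$. Membership in the $j$th interval therefore forces $k$ to be open, and a hit occurs exactly on that interval. The earlier answers given to $\mathcal A$ reveal only that $U_k$ avoided the earlier intervals. The hit probability is thus (10). If $\Pi_j>1$, the client is certainly open, and (10) holds by construction.

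The ideal and simulated experiments can therefore be coupled, with the same $Z_0,\dots,Z_K$, to agree until the first bad probe. This proves property 1.

*Step 4: cost.* Consider the sets $A_j$ that $\mathcal A^{(k)}$ would apply to $k$. Let $A^*$ be their union and $\Pi^*$ the sum of their $\pi_j$.

Until $k$ is opened, the simulation of $\mathcal A$ coincides with that of $\mathcal A^{(k)}$, which does not use $U_k$. Applying the coupling of Step 3 to $\mathcal A^{(k)}$ gives
$$
\mathbb P(\mathcal A'\text{ opens }k)=\mathbb E_{\rm sim}\min\{1,\Pi^*\}\le\mathbb E_{\rm ideal}\Pi^*+2K\nu\delta .
$$
Disjointness gives $\Pi^*\le e\phi_{Z_0}(A^*)+e\nu\delta$. In the ideal experiment, $A^*$ is independent of $(Z_0,Y_k)$. Hence (9) gives
$$
\mathbb E\,\phi_{Z_0}(A^*)=\mathbb P(Y_k\in A^*)=\mathbb P(\mathcal A\text{ hits }k).
$$
Summing over $k$ proves property 2. ∎

### E. Proof of Theorem 1

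Let $\ell=\lceil C_0\Lambda\rceil$ for a large absolute constant $C_0$. Consider a protocol with worst-case MSE $\mathcal E$.

*Step 1: preparation.* Clip the output to $[-1,1]$, which cannot increase the error. Cap every transmitted energy at $p_{\max}=\rho N/\delta$. By (2) and Markov's inequality, the cap changes the run with probability at most $\delta$. We have $1+Kp_{\max}\le e^{2\ell}$ and $N\le e^\ell$. Give every client an independent observation with mean (1) even on elements where it transmits, which it may ignore.

Let $v_k^t$ consist of $u_k$ and client $k$'s received energies through hop $t$. Let $\omega^t$ consist of all shared and private randomness and the server's received energies through hop $t$.

*Step 2: backward induction.* We construct probing algorithms $\mathcal A_t$ that know $\omega^t$ and probe the states $v_k^t$. The algorithm $\mathcal A_H$ is the server's estimator and makes no probes.

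Given $\omega^{t-1}$, each energy $p_{k,n}$ in hop $t$ is a known function of $v_k^{t-1}$. Given also these states, the $K+1$ observation vectors of that hop are independent with law $P_S$, where $S\in\mathbb R^{N_t}$ is given by (1).

To form $\mathcal A_{t-1}$, sample the server's vector from $P_S$ and then run the simulator of Lemma 5 for $\mathcal A_t$. Produce each required sample from $P_S$ by $N_t$ independent calls to Lemma 3.

*Step 3: accumulated error.* This stage makes at most $(b(K+1)+1)N_t$ calls to Lemma 3, so it adds at most $CK^2N_t\ell^5$ to the length. Every $\mathcal A_t$ therefore has length at most $\nu=CK^2N\ell^5$.

By Lemmas 3 and 5, each stage changes the output law by at most $\varepsilon=CK^3N\ell^5\delta$. Since $\ell^5\delta\le C(2KN)^{-C_0/2}$, we can choose $C_0$ so that
$$
\varepsilon\le\frac1{200KN},\qquad 5K^2\nu\delta\le1 .
$$
The total change, including the cap, is at most $(H+1)\varepsilon\le1/(100K)$. Squared errors are at most $4$, so $\mathcal A_0$ has worst-case MSE at most $\mathcal E+1/(25K)$.

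*Step 4: accumulated cost.* Fix the input $u$, and let $q_t$ be the cost of $\mathcal A_t$ averaged over $(v^t,\omega^t)$. Then $q_H=0$.

With exact samples, the simulator opens at most $eq_t+1$ clients in expectation. With the samples from Lemma 3, this bound grows by at most $K\varepsilon\le1$. Each call to Lemma 3 has conditional cost at most $C\ell$. By property 3 of Lemma 5,
$$
q_{t-1}\le eq_t+2+C\ell N_t\bigl(1+b(eq_t+3)\bigr).
$$
Hence $q_{t-1}+1\le C\ell^5N_t(q_t+1)$. The arithmetic–geometric mean inequality gives $q_0\le(C\ell^5N/H)^H\le q$, once the constant in the theorem is large enough.

The algorithm $\mathcal A_0$ probes the inputs themselves, and $\omega^0$ is independent of them. Lemma 2 and $K\ge4q$ now give
$$
\mathcal E\ge\frac1{40q}-\frac1{100q}\ge\frac1{80q}.\qquad∎
$$

For Remark 2, the hidden states are the inputs throughout. Then $N$ successive calls to Lemma 3 simulate the capped protocol with cost $CN\ell$ and error $2N\delta$, and Lemma 2 applies as above.

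## Appendix C: Proof of Proposition 3

### A. The Bound (5)

Let every input equal $s$, where $s$ is uniform on $[-1,1]$. Reveal all protocol randomness to the server.

The exponential law maximizes differential entropy among nonnegative variables with a given mean, so $Y_{0,n}$ has entropy at most $1+\log\mathbb ES_n$. Given $S_n$, $s$, and the past, its entropy is $1+\mathbb E\log S_n\ge1$. By the chain rule, Jensen's inequality, and (2), the server's information about $s$ is at most $N\log(1+\rho)$.

The conditional entropy of $s$ is thus at least $\log2-N\log(1+\rho)$. It is also at most $\frac12\log(2\pi e\,\mathbb E(\hat s-s)^2)$, which gives (5).

### B. The Bound (6)

Put $r=\lfloor\sqrt K/(12N)\rfloor\ge\sqrt K/(24N)$. Let $u\in\{\pm1\}^K$ be uniform among vectors with mean zero. Obtain $u'$ by flipping a uniformly chosen set $D$ of $r$ negative entries, so that $u'$ has mean $2r/K$. Given $u$ alone, or given $u'$ alone, each client belongs to $D$ with probability at most $2r/K$.

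Compare each run with the run in which the clients of $D$ are muted. The observations in the muted run have the same law under $u$ and $u'$. While the earlier observations agree, muting changes $S_n$ to $(1-w_n)S_n$, where
$$
w_n=\sum_{k\in D}p_{k,n}/S_n .
$$
The squared Bhattacharyya coefficient of these two exponential laws is $1-w_n^2/(2-w_n)^2\ge1-w_n^2$. The laws of all $K+1$ observations on element $n$ are therefore within $\sqrt{K+1}\,w_n$.

Given its input, the unmuted run is independent of $D$, so $\mathbb Ew_n\le2r/K$ in that run. Coupling element by element shows that the server's output laws under $u$ and $u'$ are within
$$
2N\sqrt{K+1}\cdot\frac{2r}K\le\frac12 .
$$
Consequently, under one of the two input laws, the error is at least $r/K$ with probability at least $1/4$. The worst-case MSE is at least $r^2/(4K^2)\ge1/(2304\,KN^2)$. ∎
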